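# The Limits of Model Collapse: The Case of Branching Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob, Feng and Kempe showed that an over-parametrized regression model, repeatedly retrained on its own labels at fresh inputs, loses the ground truth exponentially fast. We determine how far this conclusion can be strengthened. Let every model label $T<d$ inputs for each of $b$ students, and let the downstream learner apply any estimator to the weights of the whole last generation. For isotropic inputs and noiseless labels, we prove at fixed dimension $d$ that no learner beats the null predictor in the long run if $bT<d$, while a rescaled average does if $bT>d$. Any amount of label noise moves the threshold to $bT^2=d^2$, up to three samples per model. Publishing the inputs moves it back. For a power-law spectrum with exponent $\beta$ and noiseless labels, the best test error after infinitely many generations is of order $T^{-\beta}b^{-1/2}$ for every $b\ge2$. Our upper and lower bounds have the same leading constant for large $b$.

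## 1. Introduction

*Model collapse* is the loss of quality that occurs when models are trained on the outputs of earlier models (Shumailov et al., 2023). Dohmatob, Feng and Kempe (2024), henceforth DFK, made it quantitative for regression with Gaussian inputs. They found that collapse needs no label noise. If each generation interpolates $T<d$ fresh isotropic inputs labelled by its predecessor, the $n$th model has test error
$$(1-\phi^{-n})\|w_0\|^2,\qquad \phi=d/T$$
(their Theorem 4.9). They argue that repeated synthesis eventually makes learning impossible for a downstream learner, who has no control over the process.

This result concerns one line of descent and one learning algorithm. A claim of impossibility should cover every algorithm. It should also allow a model to have several students, all of whose outputs reach the learner. Each line of descent then collapses exactly as DFK predict, but different lines lose different things. We find the amount of branching up to which learning is impossible, and show that it is possible beyond that point.

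**Summary of Main Contributions.** We keep the training rule of DFK and give each model $b$ students. No real data enter after the first generation, and no data are accumulated. Collapse is *total* if, as $n\to\infty$, no estimator based on generation $n$ improves on the null predictor. For isotropic inputs, collapse is total when $b$ is below the following thresholds.

| | No label noise | Any label noise |
|---|---|---|
| Training inputs hidden | $\phi$ | $\phi^2$ (up to three samples) |
| Training inputs public | never total | $\phi$ |

*(1) An Exact Threshold without Noise.* Collapse is total if $bT<d$, and is not if $bT>d$ (Theorem 4.2). No high-dimensional limit is taken.

*(2) The Effects of Noise and of Public Inputs.* With noise, collapse is total if $b(T+3)^2\le d^2$, and is not if $bT^2>d^2$ (Theorem 4.3). With public inputs we find the exact threshold for every covariance matrix, including the critical case (Theorem 4.4).

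*(3) The Optimal Scaling Law.* For eigenvalues $j^{-\beta}$ and noiseless labels, the best error after infinitely many generations is at least $(1-o(1))\kappa/(\sqrt b-1)$, with an explicit $\kappa\asymp T^{-\beta}$. For $b\ge2$, a truncated average attains this up to a bounded factor, which tends to $1$ as $b$ grows (Theorem 5.1).

## 2. Review of Literature

**Model Collapse.** Work since DFK has shown how to avoid collapse by accumulating data (Gerstgrasser et al., 2024; Dey and Donoho, 2024), mixing in real labels (Garg et al., 2025), or increasing sample sizes (Xu et al., 2025). Kanabar and Gastpar (2025) prove minimax bounds for discrete distributions estimated from mixed real and synthetic samples.

The closest works with several models are Vu et al. (2025) and Wu et al. (2026). The latter characterize which models collapse on a fixed interaction graph, for full-rank least squares and for M-estimators. They study the risk of each model under a given training rule. We study the information left in a whole generation, all of whose members have collapsed. We know of no earlier lower bound over all learners for the over-parametrized process.

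**Broadcasting on Trees.** Our question is a reconstruction problem on a tree (Evans et al., 2000). The averaging estimator goes back to Kesten and Stigum (1966). Nonlinear estimators can beat its threshold (Mossel, 2001), so a matching lower bound is not automatic. Continuous labels were studied by Mossel et al. (2013) and Eldan et al. (2020).

We follow the strategy of Gu and Polyanskiy (2020), who deduce non-reconstruction from entropy contraction along each edge. Here the noiseless transition is singular and has no nontrivial stationary law, and the noisy transition contracts by an amount that depends on the current norm.

**Entropy on the Sphere.** We use the heat-flow method of Carlen et al. (2004). Lemma B.1(b) applies the tangent-space criterion of Barthe et al. (2009) to Haar-random subspaces. This avoids the factor $2$ in the general spherical Brascamp–Lieb inequality. The gradient formula in Lemma B.1(a) is of the kind used by Imbert et al. (2024).

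## 3. Theoretical Setup

**Notations.** We write $\|w\|_\Sigma^2=w^\top\Sigma w$, and $A^\dagger$ for the pseudo-inverse. Matrix norms are operator norms unless marked $F$. The covariance is $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. Throughout,
$$2\le T\le d-2,\qquad p=1/\phi=T/d.$$
Our $T$ and $\sigma$ are the $T_0$ and $\sigma_0$ of DFK.

**The Data-Generation Process.** Models are indexed by a rooted tree in which every vertex has $b\ge1$ children. A vertex $x$ has depth $|x|$ and parent $x^-$. The root carries the ground truth $w_0$.

Each other vertex draws a design $X_x\in\mathbb R^{T\times d}$ with iid $N(0,\Sigma)$ rows and a noise vector $E_x\sim N(0,\sigma^2I_T)$, all independently. It fits
$$w_x=X_x^\dagger(X_xw_{x^-}+E_x)=P_xw_{x^-}+X_x^\dagger E_x,\qquad P_x=X_x^\dagger X_x. \tag{1}$$
For $b=1$ this is the process of DFK with independent designs.

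**The Downstream Learner.** The learner knows $\Sigma,T,b,\sigma,n$ and observes $Y_n=(w_x)_{|x|=n}$. Its best possible test error is
$$\mathcal R_n=\inf_{\widehat w}\ \sup_{\|w_0\|\le1}\mathbb E\|\widehat w(Y_n)-w_0\|_\Sigma^2 .$$
Estimators may be randomized. This covers ridge regression, or any other method, trained on any amount of data sampled from generation $n$. We write $\mathcal R_n^{\rm pub}$ when the learner also sees all the designs, but not their labels.

Since $Y_{n+1}$ can be simulated from $Y_n$, the error $\mathcal R_n$ increases to a limit $\mathcal R_\infty$. The null predictor has worst-case error $\lambda_1$, and **total collapse** means $\mathcal R_\infty=\lambda_1$. Our lower bounds also hold for trees with at most $b$ children per vertex, since these reveal less.

## 4. Thresholds for Total Collapse

The proofs for this section are in Appendices A–C.

### 4.1 Warm-up: Averaging

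The matrix $\bar P=\mathbb EP_x$ is diagonal, by symmetry under sign changes of coordinates. Call its diagonal entries $a_j$, and set
$$\widetilde w_n=b^{-n}\bar P^{-n}\sum_{|x|=n}w_x .$$
Given the previous generations, the innovations $\Delta_x=w_x-\bar Pw_{x^-}$ are centered and independent. Hence $\widetilde w_n$ is a martingale with mean $w_0$, and
$$\mathbb E(\widetilde w_{n,j}-w_{0,j})^2=\sum_{i=1}^n\frac{v_{ij}}{(ba_j^2)^i},\qquad v_{ij}=\mathbb E\Delta_{x,j}^2\ \text{ for }|x|=i. \tag{2}$$

**Proposition 4.1.** *Let $\Sigma=I_d$ and $\tau^2=\sigma^2T/(d-T-1)$. For $1\le n\le\infty$,*
$$\mathcal R_n\le1-\frac{1}{1+V_n},\qquad V_n=\sum_{i=1}^n\frac{(1-p)p^i+\tau^2(1+p-p^i)}{(bp^2)^i}.$$
*The difference between the two sides tends to zero if $d\to\infty$ with $b,\sigma,n$ fixed and $T/d$ converging in $(0,1)$.*

For $b=1$ and $\sigma=0$ the bound is $1-\phi^{-n}$. So in high dimension no learner improves on the formula of DFK. The proposition does not say whether a small amount of information persists forever at fixed $d$. The next two theorems address this.

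### 4.2 Main Result I: The Threshold without Label Noise

**Theorem 4.2.** *Let $\Sigma=I_d$ and $\sigma=0$.*

*(a) If $bT>d$, then $\mathcal R_\infty\le(\phi-1)/(b-1)<1$.*

*(b) If $bT<d$, collapse is total. Moreover, for some $C=C(d,T,b)$,*
$$\mathcal R_n\ge1-C\Big(\frac{bT}{d-1}\Big)^n .$$

For $bT<d$, Proposition 4.1 gives $1-\mathcal R_n\ge c\,(bT/d)^n$ with $c>0$. The speed of collapse is therefore determined up to replacing $d$ by $d-1$.

The threshold compares $d$ with the number of labels that a model emits, but counting equations does not explain it. The count is the same with public inputs, where nothing is lost after the first generation (Theorem 4.4).

Nonlinear estimators also have real power here. Every child satisfies $\langle w_x,w_{x^-}\rangle=\|w_x\|^2$, so for $b\ge d$ the root can be recovered exactly. Part (b) shows that such exact relations give no lasting advantage below the threshold.

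### 4.3 Main Result II: Noise Squares the Threshold

**Theorem 4.3.** *Let $\Sigma=I_d$ and $\sigma>0$. If $b(T+3)^2\le d^2$, collapse is total. If $bT^2>d^2$, it is not.*

The size of $\sigma$ plays no role. A model at depth $n$ has mean $\phi^{-n}w_0$. Without noise its mean squared norm is $\phi^{-n}\|w_0\|^2$, so its signal-to-noise ratio is of order $\phi^{-n}$. Any noise keeps the norm from shrinking, and the ratio falls to order $\phi^{-2n}$.

For example, take $b=2$ and the dimension $d=300$ used in the experiments of DFK. Without noise, collapse is total for $T\le149$ and not for $T\ge151$. With noise, it is total for $T\le209$ and not for $T\ge213$.

### 4.4 Main Result III: Public Inputs

For general $\Sigma$, let $\Lambda$ be the spectral radius of the map $\mathcal T(M)=\mathbb E[P_xMP_x]$ on symmetric matrices. For $\Sigma=I_d$ we have $\Lambda=1/\phi$.

**Theorem 4.4.** *Let $\Sigma$ be arbitrary. If $\sigma=0$, then $\mathcal R_n^{\rm pub}=\mathcal R_1^{\rm pub}<\lambda_1$ for all $n\ge1$. If $\sigma>0$, then $\mathcal R_\infty^{\rm pub}=\lambda_1$ if and only if $b\Lambda\le1$.*

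The inputs are independent of $w_0$. Even so, in the example above with noise and $151\le T\le209$, publishing them decides whether anything can be learned.

## 5. The Case of Power-Law Spectra

Let $\lambda_j=j^{-\beta}$ with $\beta>1$. The constraint $\|w_0\|\le1$ is the source condition of DFK with $r=1/2$. With $T$ clean noiseless samples, the rate is $T^{-\beta}$ (Cui et al., 2022). Define
$$\kappa=\Big(\frac{\pi}{T\beta\sin(\pi/\beta)}\Big)^{\beta}.$$

### 5.1 Main Result IV: The Optimal Scaling Law

**Theorem 5.1.** *Let $\sigma=0$, fix $b\ge2$, and let $T\to\infty$ with $d/T\to\infty$. Then*
$$\frac1{\sqrt b-1}\le\liminf\frac{\mathcal R_\infty}{\kappa}\le\limsup\frac{\mathcal R_\infty}{\kappa}\le\frac{1+C_\beta\, b^{-(\beta-1)/(4\beta)}}{\sqrt b-1}.$$
*For $b=1$, $\mathcal R_\infty/\kappa\to\infty$.*

Thus two students per model preserve the clean exponent in $T$ forever. Further branching helps only at the rate $b^{-1/2}$, whatever the value of $\beta$. By comparison, the $bT$ real samples seen by the first generation would give the rate $b^{-\beta}$.

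The proof, in Appendix D, exhibits a sharp cutoff at the eigenvalue $\kappa/(\sqrt b-1)$. Averaging recovers the features above it. No learner recovers a signal spread over the features just below it, under the prior we construct. Dohmatob et al. (2024) study collapse caused by generators that cut off the tail of a distribution. Here a hard cutoff emerges although no generator truncates its features.

## 6. Concluding Remarks

The over-parametrized collapse found by DFK holds against every learner, even one with access to exponentially many descendants. It stops holding at an explicit branching rate, which depends on whether labels are noisy and whether inputs are public. Survival above that rate uses exponentially many models, so it marks the limit of the impossibility claim and is not a cheap remedy.

Three points remain open: the case $bT=d$ of Theorem 4.2 at fixed $d$, the three-sample window in Theorem 4.3, and the exact constant in Theorem 5.1 at fixed $b$.

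# Appendix

## A. Preliminaries and Proof of Proposition 4.1

**Lemma A.1.** *Let $\Sigma=I_d$. A child of $w$ has the law of $P(w+\nu z)$. Here $P$ is a Haar-random projection of rank $T$, $z\sim N(0,I_d)$, $\nu^2\sim\sigma^2/\chi^2_{d-T+1}$, and the three are independent.*

*Proof.* Given $P$, the vector $X^\dagger E$ is spherically symmetric in the range of $P$. Its squared norm $E^\top(XX^\top)^{-1}E$ is independent of $P$. By the standard inverse Wishart identity, it has law $\sigma^2\chi_T^2/\chi^2_{d-T+1}$, with independent numerator and denominator. The same description holds for $\nu Pz$. ∎

For a unit vector $u$, the variable $B=\|Pu\|^2$ has law $\operatorname{Beta}(T/2,(d-T)/2)$. We reserve the letter $B$ for this law.

**Lemma A.2.** *Let $\Pi$ project onto a subspace of an eigenspace of $\Sigma$. Suppose that $\Pi w_0$ has fixed norm and a uniform direction $u$, independent of $(I-\Pi)w_0$. Let $\Gamma$ project onto the span of $(\Pi w_x)_{|x|=n}$. Then*
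$$\mathbb E\|\mathbb E[u\mid Y_n]\|^2\le\mathbb E\|\Gamma u\|^2 .$$
*If the Gram matrix $G$ of these vectors is invertible, then $\|\Gamma u\|^2=g^\top G^{-1}g$, where $g_x=\langle u,w_x\rangle$.*

*Proof.* The joint law of $(u,Y_n)$ is invariant under the orthogonal group of the subspace. Averaging over this group gives an equivariant version of $\mathbb E[u\mid Y_n]$. The reflection $2\Gamma-I$ of the subspace fixes $Y_n$, so it fixes this version. Hence $\mathbb E[u\mid Y_n]=\mathbb E[\Gamma u\mid Y_n]$, and Jensen's inequality applies. The last claim is the usual projection formula. ∎

*Proof of Proposition 4.1.* Here $\bar P=pI_d$ and $\mathbb E\|X^\dagger E\|^2=\tau^2$. Therefore
$$\mathbb E\|w_x\|^2=p\,\mathbb E\|w_{x^-}\|^2+\tau^2,\qquad \mathbb E\|\Delta_x\|^2=p(1-p)\,\mathbb E\|w_{x^-}\|^2+\tau^2 .$$
At depth $i$, the second quantity is at most $v_i:=(1-p)p^i+\tau^2(1+p-p^i)$, with equality if $\|w_0\|=1$. By (2), $\widetilde w_n$ is unbiased with variance at most $V_n$. So $\widetilde w_n/(1+V_n)$ has error at most $V_n/(1+V_n)$.

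For the converse, fix $n<\infty$ and take $w_0$ uniform on the unit sphere. Reveal the vertices one at a time, parents first. As $d\to\infty$, Beta and chi-square concentration give $\|\Delta_x\|^2-v_{|x|}\to0$ and $\langle\Delta_x,w_{x^-}\rangle\to0$ in probability. The component of $\Delta_x$ orthogonal to $w_{x^-}$ has uniform direction. So $w_0$ and all the innovations are asymptotically orthogonal.

Apply Lemma A.2 with $\Pi=I_d$. In the limit, $g=p^n\mathbf 1$, and $G\succeq v_nI$ has constant row sums with $\mathbf 1^\top G\mathbf 1=(bp)^{2n}(1+V_n)$. Thus $g^\top G^{-1}g\to1/(1+V_n)$. The Bayes risk $1-\mathbb E\|\mathbb E[w_0\mid Y_n]\|^2$ then gives the lower bound. The case $n=\infty$ follows from monotonicity in $n$ and continuity of $V_\infty$ where it is finite. ∎

## B. Proofs of Theorems 4.2 and 4.3

The positive statements follow from Proposition 4.1. If $\sigma=0$ and $b>\phi$, then $V_\infty=(\phi-1)/(b-\phi)$. If $\sigma>0$ and $b>\phi^2$, then $V_\infty<\infty$. It remains to prove the lower bounds. Constants in this appendix may depend on $d,T,b,\sigma$.

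### B.1 Entropy on the Sphere

Let $\omega$ be the uniform law on $S^{d-1}$, and put $H(\mu)=\mathrm{KL}(\mu\|\omega)$. Let $A_c$ be the Markov kernel sending $v$ to $cv+\sqrt{1-c^2}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $v$. This kernel is reversible for $\omega$. Define
$$\eta(c)=c^2+\frac{1-c^2}{d-1}.$$

**Lemma B.1.** *For every probability measure $\mu$ on the sphere,*
$$\text{(a)}\quad H(\mu A_c)\le\eta(c)H(\mu),\qquad\qquad\text{(b)}\quad \mathbb E\,H(\mu A_{\sqrt B})\le\frac T{d-1}H(\mu).$$

*Proof.* Write $F(f)=\int\|\nabla f\|^2/f\,d\omega$. De Bruijn's identity states that $H(\mu)=\int_0^\infty F(f_t)\,dt$, where $f_t$ is the smooth positive density of the heat flow started at $\mu$ (Bakry et al., 2014, Chapter 5). So for averaging operators that commute with the heat flow, it suffices to prove the corresponding inequality for $F$.

(a) The operator $A_c$ commutes with rotations, and hence with the heat flow. Let $(u,v)$ be a uniform pair with $\langle u,v\rangle=c$, so that $A_cf(u)=\mathbb E[f(v)\mid u]$. Differentiating along the rotations generated by $eu^\top-ue^\top$, for $e\perp u$, gives
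$$\nabla A_cf(u)=\mathbb E\big[c\nabla f(v)-\langle u,\nabla f(v)\rangle v\ \big|\ u\big].$$
The vector inside has squared norm $c^2\|\nabla f(v)\|^2+\langle u,\nabla f(v)\rangle^2$. Given $v$, the mean of this is $\eta(c)\|\nabla f(v)\|^2$. Cauchy–Schwarz now yields $F(A_cf)\le\eta(c)F(f)$.

(b) Draw $v\sim\mu$ and an independent Haar projection $P$. Put $B=\|Pv\|^2$ and $u=Pv/\|Pv\|$. Then $B$ is independent of $v$, and $u$ has law $\mu A_{\sqrt B}$ given $B$.

Let $\mu_P$ be the average of $\mu$ over the group $\mathcal G_P$ of orthogonal maps fixing the range of $P$ pointwise. Drawing $v$ from $\mu_P$ instead of $\mu$ does not change the law of $(P,Pv)$. Data processing, with reference law $v\sim\omega$, therefore gives
$$\mathbb EH(\mu A_{\sqrt B})\le\mathbb EH(\mu_P).$$
Averaging over $\mathcal G_P$ commutes with the heat flow, so it remains to bound $\mathbb EF(f_P)$.

Almost every orbit of $\mathcal G_P$ has dimension $d-T-1$. Let $\Pi_{P,v}$ project onto the normal space of the orbit within $v^\perp$. This space has dimension $T$. Since $f_P$ is constant on orbits,
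$$\nabla f_P(v)=\int_{\mathcal G_P}U^{-1}\Pi_{P,Uv}\nabla f(Uv)\,dU .$$
By Cauchy–Schwarz and invariance of $\omega$,
$$F(f_P)\le\int\frac{\|\Pi_{P,v}\nabla f(v)\|^2}{f(v)}\,d\omega(v).$$
For fixed $v$, symmetry gives $\mathbb E\,\Pi_{P,v}=\frac T{d-1}(I-vv^\top)$. Hence $\mathbb EF(f_P)\le\frac T{d-1}F(f)$. ∎

The leaves are observed exactly, so the recursion below starts from infinite entropy. The next lemma makes it finite.

**Lemma B.2.** *Let $\Gamma$ be a projection of rank $1\le k\le d-2$, and let $v$ be a unit vector with $\Gamma v\ne v$. Let $\mu$ be uniform on $\{v'\in S^{d-1}:\Gamma v'=\Gamma v\}$. If $s=\sqrt{1-c^2}>0$, then*
$$H(\mu A_c)\le C+d\log\frac1s+\log\frac1{\|v-\Gamma v\|}.$$

*Proof.* Both $\mu A_c$ and $\omega$ are invariant under the orthogonal group of $\ker\Gamma$. So their divergence equals that of their images under $\Gamma$. The image of $\omega$ has density proportional to $(1-\|y\|^2)^{(d-k-2)/2}$. The image of $\mu A_c$ is the law of $\Gamma u$, where $u=cv+s\xi$.

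The vector $\Gamma u$ is an affine image of $k$ coordinates of a uniform point of $S^{d-2}$, with Jacobian $s^k\|v-\Gamma v\|$. These coordinates have finite differential entropy because $k\le d-2$. Therefore
$$H(\mu A_c)=C-k\log s-\log\|v-\Gamma v\|-(d-k-2)\,\mathbb E\log\|u-\Gamma u\|.$$
Finally, $\|u-\Gamma u\|$ is at least $s$ times the distance from $\xi$ to the span of $v$ and the range of $\Gamma$. The square of that distance is $\operatorname{Beta}((d-1-k)/2,k/2)$, whose logarithm is integrable. ∎

### B.2 The Information Recursion

Let $w_0=ru_0$ with $u_0\sim\omega$. Generate each edge in the two steps of Lemma A.1:
$$w\ \to\ w'=w+\nu z\ \to\ Pw' .$$
The *mark* of the edge is $(c,\|w'\|,B)$, where $c$ is the cosine between $w$ and $w'$, and $B=\|Pw'\|^2/\|w'\|^2$.

By rotation invariance, the law of the mark depends on $w$ only through $\|w\|$, and $B$ is independent of $(c,\|w'\|)$. Given the mark, the direction moves by the kernel $A_cA_{\sqrt B}$.

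Give the learner $Y_n$ and all marks down to depth $n$. Let $D_n(r)$ be the mutual information between these data and $u_0$. For $r=1$, let $q_n$ be the expected squared norm of the posterior mean of $u_0$. The Bayes risk and Pinsker's inequality give
$$\mathcal R_n\ge1-q_n\ge1-2D_n(1). \tag{3}$$

Now consider depth $n+1$. Let $O_i$ be the data in the branch of the $i$th child $w_i$ of the root, including the mark of its edge. Let $\mu$ be the posterior of $u_1=w_1/\|w_1\|$ given $O_1$. Conditionally on the mark of the first edge, $u_1$ is uniform and $H(\mu)$ has mean $D_n(\|w_1\|)$. By reversibility, the posterior of $u_0$ given $O_1$ is $\mu A_{\sqrt B}A_c$.

The $O_i$ are independent given $u_0$. The chain rule thus gives
$$\mathrm I(u_0;O_i\mid O_{<i})+\mathrm I(O_i;O_{<i})=\mathrm I(u_0;O_i).$$
Summing over $i$,
$$D_{n+1}(r)+\mathrm I(O_1;O_2)\le b\,\mathbb EH(\mu A_{\sqrt B}A_c), \tag{4}$$
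where the second term on the left is omitted if $b=1$.

### B.3 Proof of Theorem 4.2(b)

Here $c=1$. By scale invariance, $D_n$ does not depend on $r$, and $\mu$ is independent of the first mark $B$. So (4) and Lemma B.1(b) give
$$D_{n+1}+\mathrm I(O_1;O_2)\le\frac{bT}{d-1}D_n . \tag{5}$$

We first show that $D_2<\infty$. Since $T\ge2$ and $bT<d$, we have $b\le d-2$. The children of $w_1$ have directions $y_i=\sqrt{B_i}\,u_1+\sqrt{1-B_i}\,\xi_i$. Let $\Gamma$ project onto their span. The data determine $\Gamma u_1$, and by symmetry $\mu$ has the form required in Lemma B.2.

Writing $\operatorname{vol}$ for the volume of a parallelepiped,
$$\|u_1-\Gamma u_1\|\ge\operatorname{vol}(u_1,y_1,\dots,y_b)=\operatorname{vol}(\xi_1,\dots,\xi_b)\prod_i\sqrt{1-B_i}.$$
By Gram–Schmidt, the square of the right side is a product of Beta variables, so its logarithm is integrable. Lemma B.2 and (4) give $D_2<\infty$.

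Now (3) and (5) prove the displayed bound of the theorem. They also prove total collapse when $bT\le d-2$.

Suppose that $bT=d-1$. Then $b\ge2$, because $T\le d-2$. Summing (5) over $n\ge2$ shows that $\mathrm I(O_1;O_2)\to0$.

Let $m_i=\mathbb E[u_i\mid O_i]$. By equivariance, $\mathbb E[m_i\mid u_i,B_i]=q_nu_i$, so $\mathbb E[m_i\mid u_0]=q_n(\mathbb E\sqrt B)\,u_0$. Conditional independence gives
$$\mathbb E\langle m_1,m_2\rangle=(q_n\mathbb E\sqrt B)^2 .$$
The statistic $\langle m_1,m_2\rangle$ is bounded by $1$ in absolute value, and it has mean zero under the product of the marginal laws of $O_1$ and $O_2$. By Pinsker's inequality,
$$(q_n\mathbb E\sqrt B)^2\le\sqrt{2\,\mathrm I(O_1;O_2)}\to0 .$$
By (3), collapse is total. ∎

### B.4 Proof of the Lower Bound in Theorem 4.3

For $b=1$ the claim follows from Theorem 4.4, which is proved independently. Let $b\ge2$. Then $d\ge\sqrt2\,(T+3)$ forces $d-T\ge5$, so
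$$\mathbb E\nu^2\cdot\mathbb E\nu^{-2}=\frac{d-T+1}{d-T-1}\le\frac32 .$$
By (4) and Lemma B.1(a),
$$D_{n+1}(r)\le b\,\mathbb E\big[\eta(c)\,\eta(\sqrt B)\,D_n(\sqrt B\,\|w'\|)\big]. \tag{6}$$
We test this recursion against $h(r)=r^2+2\,\mathbb E\nu^2$.

*The noise step.* Splitting $w'$ along $w$ and $w^\perp$ gives
$$\mathbb E[\eta(c)\|w'\|^2]=h(r).$$
A noncentral chi-square variable is a Poisson mixture of central ones. So given $\nu$, the variable $c^2$ is $\operatorname{Beta}(\frac12+L,\frac{d-1}2)$ with $L\sim\operatorname{Poisson}(r^2/2\nu^2)$. Hence $\mathbb Ec^2\le(1+r^2\mathbb E\nu^{-2})/d$. It follows that
$$\mathbb E\eta(c)\le\frac{2+r^2\mathbb E\nu^{-2}}d,\qquad\text{so}\qquad 2\,\mathbb E\nu^2\cdot\mathbb E\eta(c)\le\frac{3h(r)}d .$$

*The projection step.* Beta moments give $\mathbb E\eta(\sqrt B)\le(T+1)/d$ and
$$\mathbb E[B\,\eta(\sqrt B)]=\frac{T(T+2)}{d(d+2)}+\frac{T(d-T)}{d(d+2)(d-1)}\le\frac{T(T+3)}{d^2}.$$

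Since $B$ is independent of $(c,\|w'\|)$, the two steps combine to give
$$\mathbb E\big[\eta(c)\eta(\sqrt B)\,h(\sqrt B\|w'\|)\big]\le\rho\,h(r),\qquad \rho=\frac{T^2+6T+3}{d^2}<\frac{(T+3)^2}{d^2}. \tag{7}$$

*The initial value.* In (4) with $n=0$, the measure $\mu A_{\sqrt B}$ is uniform on $\{v:\langle v,u_1\rangle=\sqrt B\}$. Apply Lemma B.2 to it with $k=1$. We have
$$\frac1{1-c^2}=1+\frac{(r/\nu+z_1)^2}{\chi^2_{d-1}},$$
with independent numerator and denominator. This has mean at most $Ch(r)$, because $d\ge4$. Therefore $D_1(r)\le Ch(r)$.

By (6) and (7), $D_n(r)\le C(b\rho)^{n-1}h(r)$. Since $b\rho<1$, (3) gives total collapse. ∎

## C. Proof of Theorem 4.4

Put $Q_x=P_xQ_{x^-}$, with $Q=I_d$ at the root. Constants here do not depend on the depth.

**No noise.** A fresh projection is almost surely injective on any given subspace of dimension $T$. So $\ker Q_x=\ker P_y$, where $y$ is the ancestor of $x$ at depth one. Hence $Q_x^\dagger w_x=P_yw_0=w_y$, and the learner recovers $Y_1$. By (2), $Y_1$ gives an unbiased estimator of bounded variance $V$. Multiplying such an estimator by $\lambda_1/(\lambda_1+V)$ gives error at most $\lambda_1V/(\lambda_1+V)<\lambda_1$.

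**The eigenmatrix.** The map $\mathcal T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, $\mathcal T(M)=\Lambda M$ for some nonzero $M\succeq0$.

The law of $P$ has full support, so $\mathbb E(u^\top Pv)^2>0$ for all nonzero $u,v$. Thus $\mathcal T(M)\succ0$, and so $\Lambda>0$ and $M\succ0$. Since $I_d\preceq CM$,
$$\mathbb E\,Q_x^\top Q_x=\mathcal T^{|x|}(I_d)\preceq C\Lambda^{|x|}I_d . \tag{8}$$
For $\Sigma=I_d$, taking traces in $\mathcal T(M)=\Lambda M$ gives $\Lambda=p$.

**Noise, with $b\Lambda\le1$.** Condition on the designs. Change the root from $0$ to a unit vector $w$, and add $e_x=-n^{-1}X_xQ_{x^-}w$ to each $E_x$. By (1), $w_x$ changes by $(1-|x|/n)Q_xw$, so $Y_n$ is unchanged.

By data processing and (8), the KL divergence between the observation laws under $0$ and under $w$ is at most
$$\sum_{1\le|x|\le n}\frac{\mathbb E\|e_x\|^2}{2\sigma^2}\le\frac C{n^2}\sum_{i=1}^n(b\Lambda)^i\le\frac Cn .$$
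Take $w$ to be plus or minus the first basis vector. The total variation distance between the two resulting laws tends to zero. The Bayes risk of this two-point prior therefore tends to $\lambda_1$.

**Noise, with $b\Lambda>1$.** Define
$$S_n=(b\Lambda)^{-n}\sum_{|x|=n}Q_x^\top Mw_x .$$
Because $\mathcal T(M)=\Lambda M$, this is a martingale starting at $Mw_0$. By conditional independence, its $i$th increment has second moment at most
$$C(b\Lambda)^{-2i}\,b^i\,\mathbb E\big[\|Q_x\|_F^2\|w_x\|^2\big],\qquad|x|=i .$$

Number the designs on the path to $x$ from $1$ to $i$. Given them, $\|w_x\|^2$ has mean at most $1+\sigma^2\sum_{l\le i}\|X_l^\dagger\|_F^2$. Each $\|X_l^\dagger\|_F^2$ is integrable, since $T\le d-2$. Also,
$$\|Q_x\|_F\le\|P_i\cdots P_{l+1}\|_F\,\|P_{l-1}\cdots P_1\|_F,$$
and the two factors are independent of each other and of $X_l$. By (8), $\mathbb E[\|Q_x\|_F^2\|w_x\|^2]\le Ci\Lambda^i$.

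So the increments have second moments at most $Ci(b\Lambda)^{-i}$, which are summable. The estimator $M^{-1}S_n$ is thus unbiased with variance bounded in $n$. Shrinking it as above gives $\mathcal R_\infty^{\rm pub}<\lambda_1$. ∎

## D. Proof of Theorem 5.1

### D.1 One Generation

Let $\sqrt{\lambda_j}\,z_j$ be the columns of a design $X$, with $z_j\sim N(0,I_T)$. Put $K=XX^\top$, and let $K_J$ be the same matrix with the columns in $J$ removed. Write $\psi(s)=s/(1+s)$ and $\alpha_j=\psi(\lambda_j/\kappa)$.

The following estimates come from the usual leave-one-out argument. We include the proof because the spectrum is not bounded below.

**Lemma D.1.** *Suppose that $T\to\infty$, $d/T\to\infty$ and $\max_j|j^\beta\lambda_j-1|\to0$. The following hold uniformly in $j$, $|J|\le T$ and $\|w\|\le1$, with $C=C(\beta)$.*

1. *The variable $\kappa T\|K_J^{-1}\|$ has $L^2$ norm at most $C$, and is at most $C$ with probability tending to $1$.*
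2. *$\mathbb E(P_{jj}-\alpha_j)^2\le o(1)(1-\alpha_j)$.*
3. *The variable $N_j=(Pw)_j-P_{jj}w_j$ satisfies $\mathbb EN_j=\mathbb EN_jP_{jj}=0$ and $\mathbb EN_j^2\le C\alpha_j(1-\alpha_j)/T$.*

*Proof.* Using $2T$ of the first $3T$ columns, $K_J\succeq(\kappa/C)ZZ^\top$ for a standard Gaussian $T\times2T$ matrix $Z$. For such a matrix, $\Pr(\|Z^\dagger\|\ge4s/\sqrt T)\le s^{-T}$ for $s\ge1$ (Halko et al., 2011, Proposition 10.4). This proves 1.

Let $s_j=z_j^\top K_j^{-1}z_j$ and $y=\sum_{l\ne j}\sqrt{\lambda_l}\,w_lz_l$. The Sherman–Morrison formula gives
$$P_{jj}=\psi(\lambda_js_j),\qquad N_j=\frac{\sqrt{\lambda_j}\,z_j^\top K_j^{-1}y}{1+\lambda_js_j}.$$

Let $R$ project onto the orthogonal complement of $\{z_l:l\le T/2,\ l\ne j\}$. By Cauchy–Schwarz,
$$\frac1{s_j}\le\frac{z_j^\top RK_jRz_j}{\|Rz_j\|^4}=\frac{\sum_{l>T/2,\,l\ne j}\lambda_lg_l^2}{\|Rz_j\|^2},$$
where the $g_l$ are standard normal and independent of $Rz_j$. Since $R$ has rank at least $T/2$, the variable $1/(\kappa s_j)$ is bounded in $L^4$.

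Put $t=\operatorname{tr}K^{-1}$. We have $\operatorname{Var}(s_j\mid K_j)\le2T\|K_j^{-1}\|^2$ and $|\operatorname{tr}K_j^{-1}-t|\le\|K_j^{-1}\|$. So $\kappa(s_j-t)$ is $O(T^{-1/2})$ in $L^2$. Moreover,
$$|\psi(\lambda_js_j)-\psi(\lambda_jt)|\le|s_j-t|\min(\lambda_j,1/s_j).$$
The right side has mean at most $CT^{-1/2}\min(\lambda_j/\kappa,1)$. Summing over $j$ and using $\operatorname{tr}P=T$, we get $T^{-1}\sum_j\psi(\lambda_jt)\to1$ in $L^1$.

For fixed $s>0$, Riemann sums give $T^{-1}\sum_j\psi(s\lambda_j/\kappa)\to s^{1/\beta}$. By monotonicity, $\kappa t\to1$ in probability, and so $\kappa s_j\to1$ in probability. Claim 2 follows from the $L^4$ bound and
$$|P_{jj}-\alpha_j|\le(1-\alpha_j)\,|1-1/(\kappa s_j)| .$$

For claim 3, note that $N_j$ is odd in $z_j$ and $P_{jj}$ is even. Since $\|K_j^{-1}y\|^2\le\|K_j^{-1}\|$, the variable $z_j^\top K_j^{-1}y$ is $O((\kappa T)^{-1/2})$ in $L^4$. Also,
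$$(1+\lambda_js_j)^{-1}\le(1-\alpha_j)\big(1+1/(\kappa s_j)\big).$$
Hence $\mathbb EN_j^2\le C\lambda_j(1-\alpha_j)^2/(\kappa T)=C\alpha_j(1-\alpha_j)/T$. ∎

### D.2 Upper Bound

Fix $0<\varepsilon\le1/2$, and let $\mathcal J=\{j:b\alpha_j^2\ge1+\varepsilon\}$. Then $|\mathcal J|\le CTb^{1/(2\beta)}$. Estimate $w_{0,j}$ by $\widetilde w_{n,j}$ for $j\in\mathcal J$, and by $0$ otherwise.

The omitted coordinates contribute at most
$$\max_{j\notin\mathcal J}\lambda_j\le\frac{\kappa}{\sqrt{b/(1+\varepsilon)}-1}.$$

Since $\sigma=0$, every model has norm at most $1$. Lemma D.1 and the identity $\lambda_j(1-\alpha_j)=\kappa\alpha_j$ give, for $|x|=i$,
$$\lambda_jv_{ij}\le o(\kappa)\,\mathbb Ew_{x^-,j}^2+C\kappa\alpha_j^2/T .$$
Also $a_j-\alpha_j\to0$ uniformly. So for large $T$ and $j\in\mathcal J$,
$$ba_j^2-1\ge\tfrac12(b\alpha_j^2-1)\ge\varepsilon b\alpha_j^2/3\ge\varepsilon/3 .$$
By (2), the retained coordinates contribute at most
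$$o(\kappa)+\frac{C\kappa|\mathcal J|}{\varepsilon bT}\le o(\kappa)+\frac{C\kappa}{\varepsilon}\,b^{1/(2\beta)-1},$$
uniformly in $n$. Taking $\varepsilon=\frac12b^{-(\beta-1)/(4\beta)}$ proves the upper bound. ∎

### D.3 Lower Bound

Fix $0<\varepsilon<1$ and $0<\ell<1/(\sqrt b-1)$, where $\ell$ is arbitrary if $b=1$. Since $\psi(\ell)<b^{-1/2}$, we can choose $\bar\alpha$ and $\theta$ with
$$\psi(\ell)<\bar\alpha,\qquad \sqrt b\,\bar\alpha<\theta<1 .$$
Choose $k=\lceil\delta T\rceil$, with $\delta>0$ so small that $\lim\alpha_k>\theta$. Constants may depend on these choices, but not on $n$, $T$, or the block size $m$ introduced next. Limits are taken with $n$ fixed, first as $T\to\infty$ and then as $m\to\infty$.

**The prior.** The indices with $(1-\varepsilon)\ell\kappa\le\lambda_j\le\ell\kappa$ form an interval whose length and endpoints are of order $T$. It does not contain $k$. Cut it into $N\asymp T/m$ blocks of $m$ consecutive indices, discarding the remainder.

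Set $w_{0,k}=\sqrt\varepsilon$. In each block, place an independent uniform vector of squared norm $(1-\varepsilon)/N$. Set all other coordinates to zero, so that $\|w_0\|=1$.

Let $u$ be the direction of $w_0$ in a block. We will show, along any sequence of blocks, that
$$\mathbb E\|\mathbb E[u\mid Y_n]\|^2\le C(b\bar\alpha^2/\theta^2)^n+o(1). \tag{9}$$
Summing the Bayes risks of the blocks then gives
$$\mathcal R_\infty\ge\mathcal R_n\ge(1-\varepsilon)^2\ell\kappa\,\big(1-C(b\bar\alpha^2/\theta^2)^n-o(1)\big).$$
Letting $n\to\infty$, $\varepsilon\to0$ and $\ell\uparrow1/(\sqrt b-1)$ finishes the proof. It remains to prove (9).

**Step 1: flattening the block.** Replace the eigenvalues of this one block by one of them, $\lambda\asymp\kappa$. Each changes by a relative amount $O(m/T)$. The KL divergence between the two laws of all designs down to depth $n$ is therefore $O(nb^nm^3/T)$, which tends to zero.

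Under both laws, $Y_n$ is the same function of $w_0$ and the designs. Estimates of $u$ may be restricted to the unit ball, so the loss is bounded. The Bayes risk for $u$ thus changes by $o(1)$.

We work with the flattened covariance from now on. Lemma D.1 holds in every orthonormal basis of the block. By Lemma A.2, the left side of (9) is at most
$$\mathbb E\min\big(1,\ \|g\|^2/\lambda_{\min}(G)\big). \tag{10}$$

**Step 2: the signal.** Condition on $w_0$ and take $u$ as a basis vector of the block. For large $T$, Lemma D.1 gives $\mathbb E\langle u,w_x\rangle^2\le\bar\alpha^2\,\mathbb E\langle u,w_{x^-}\rangle^2+C/T$. Since $\langle u,w_0\rangle^2\le Cm/T$,
$$\mathbb E\|g\|^2\le Cb^n(\bar\alpha^{2n}m+1)/T. \tag{11}$$

**Step 3: the noise created by coordinate $k$.** We claim that, with probability tending to $1$,
$$\lambda_{\min}(G)\ge\theta^{2n}m/(CT). \tag{12}$$
By Lemma D.1, each leaf has $w_{x,k}=\sqrt\varepsilon\,\alpha_k^n+o(1)$ in probability. So $w_{x,k}^2\ge\varepsilon\theta^{2n}$ with probability tending to $1$.

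Condition on the generations before $n$, and fix a leaf $x$. Choose a basis of the block in which $w_{x^-}$ has at most one nonzero coordinate. Let $J$ consist of the other $m-1$ indices of the block. For the design of $x$, put $Z=(z_j)_{j\in J}$, $A=K_J$ and $y=X_xw_{x^-}$. Then $Z$ is independent of $(A,y)$, and $K=A+\lambda ZZ^\top$.

The $J$-part of $w_x$ is
$$\zeta_x=\sqrt\lambda\,Z^\top K^{-1}y=\sqrt\lambda\,(I+\lambda Z^\top A^{-1}Z)^{-1}Z^\top A^{-1}y .$$
With probability tending to $1$,
$$\lambda\|A^{-1}\|\|Z\|^2\le C,\qquad \|Z^\top A^{-1}y\|^2\ge\tfrac m2\|A^{-1}y\|^2,\qquad\|z_k\|^2\le2T .$$
On this event, $\|\zeta_x\|^2\ge\lambda m\|A^{-1}y\|^2/C$. The identity $K^{-1}y=(I-\lambda K^{-1}ZZ^\top)A^{-1}y$ also gives
$$w_{x,k}^2\le\lambda_k\|z_k\|^2\|K^{-1}y\|^2\le C\lambda T\|A^{-1}y\|^2 .$$
So $\|\zeta_x\|^2\ge\theta^{2n}m/(CT)$ for all $b^n$ leaves, with probability tending to $1$.

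Given the earlier generations, the directions of the $\zeta_x$ are independent. Each is uniform in the part of the block orthogonal to its parent. Let $R$ project, within the block, onto the orthogonal complement of all $b^{n-1}$ parents. Then $R\Pi w_x=R\zeta_x$, so $G$ dominates the Gram matrix of the vectors $R\zeta_x$. As $m\to\infty$, the Gram matrix of the vectors $R\zeta_x/\|\zeta_x\|$ tends to the identity in probability. This proves (12).

Substituting (11) and (12) into (10) gives the bound $Cb^n(\bar\alpha^{2n}+1/m)/\theta^{2n}+o(1)$, which proves (9). ∎
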